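# Local error bounds for nonlinear variational wavelet interpolation, and their failure at linear growth

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove error bounds for the recovery of missing wavelet coefficients by minimizing a nonlinear energy of the gradient. The wavelets are compactly supported and Lipschitz, the dimension is arbitrary, and any coefficients of a bounded region may be missing. For the $W^{1,p}$ energy, $1<p<\infty$, and an image with Lipschitz gradient, the mean error on every cell of the coarsest grid is $O(\epsilon^2)$, where $\epsilon$ is the local size of the gaps in the low frequency band. For uniformly elliptic measurable weights and Lipschitz images it is $O(\epsilon)$. Both bounds fail at $p=1$. For Lipschitz images, total variation is of first order in the mean over balls of radius $\epsilon$, and in dimension at least two it is no better even for smooth images. For weighted total variation in the plane, with orthonormal wavelets, the error on one cell can exceed the first order bound by a power of the gap size measured in cells.

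## 1 Introduction

This paper concerns the accuracy of nonlinear variational models for filling in lost wavelet coefficients.

Such a model keeps the received coefficients and chooses the others so that the image has the least energy in the pixel domain. The $H^1$ semi-norm and the total variation (TV) are the usual energies [7], [8]. Computations suggest a local size principle: the error depends on the width of the individual gaps, and not on the total amount of loss.

For harmonic inpainting in the pixel domain, Chan and Kang [6] proved this principle by comparison arguments. Chan, Zhou and Zhou [8] considered the wavelet domain. For the $H^1$ model in one dimension they gave the bound $2a^{-1}\epsilon^2\|z\|_{H^1}\|\psi\|_{H^1}$ for the error of a coefficient at scale $a$, where $z$ is the image and $\epsilon$ is the longest gap over all scales. They set a theory for general variational models as the goal, and left the nonlinear ones open. Related estimates concern random samples [4], [5], or $\ell^1$ inpainting of a line singularity across a strip [14].

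The main obstacle is the lack of a maximum principle. Wavelets change sign, and truncating an interpolant changes its known coefficients. Finite element methods meet the same obstacle. The estimates of De Giorgi type in [2], [12], and the nonlinear maximum principle in [11], need angle conditions that restore monotonicity. The weak maximum principle in [17] concerns the Laplacian on convex polyhedra. Here the equation is nonlinear and may be degenerate, the unknowns lie on many scales, and the known coefficients form a set with no regularity.

We prove the local size principle for a general class of energies of superlinear growth. For $\int|\nabla u|^p$, $1<p<\infty$, and a Lipschitz image $z$, the interpolant $u$ satisfies
$$
\frac1{|B(x_0,h)|}\int_{B(x_0,h)}|u-z|\le C\epsilon\,\operatorname*{ess\,sup}_x\,e^{-c|x-x_0|/\epsilon}|\nabla z(x)-\xi|
$$
for every point $x_0$ and every vector $\xi$. Here $h$ is the coarsest grid size and $\epsilon\ge h$ is the local size of the low frequency gaps alone. The constants do not depend on $h$, on the size of the picture, or on the missing set. For $z\in C^{1,1}$ the right side is $O(\epsilon^2)$, with no logarithm and no inverse power of the scale. We then show that the results change at $p=1$, both in order and in locality.

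The proof uses De Giorgi's level sets [9], Lipschitz truncation [1], [16], an estimate of Hedberg's type [13], and a commutator estimate in the spirit of [3]. The exponential localization of energy is akin to [18], [15]. The central step replaces truncation of the error by multiplication with a slowly varying function, which preserves the known coefficients. Averaging over many truncation thresholds makes the resulting losses summable over the scales.

Section 2 describes the models. Sections 3 and 4 prove the bounds for superlinear energies and for TV. Section 5 gives the two examples that limit them.

## 2 Variational wavelet interpolation models

We use a tensor product biorthogonal wavelet system on $\mathbb R^d$ with compact supports, Lipschitz synthesis functions and bounded analysis functions. The Daubechies bases with at least three vanishing moments and the 9/7 pair of JPEG2000 qualify. Write
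$$
\varphi_k(x)=\varphi(x/h-k),\qquad \psi_\lambda(x)=\psi^e(2^jx/h-l),\qquad \lambda=(j,l,e),\quad j\ge0,
$$
and let $\tilde\varphi_k,\tilde\psi_\lambda$ be the dual functions. Then $\sum_k\varphi_k=1$, $\int\tilde\varphi_k=1$ and $\int\tilde\psi_\lambda=0$. Expansions, summed level by level, converge in $L^1_{loc}$.

Let $z$ be a Lipschitz function on $\mathbb R^d$, and let $I$ be the set of indices of the missing coefficients. We assume only that the corresponding supports lie in a compact subset of an open cube $\Omega$. A function $u$ is *admissible* if its coefficients outside $I$ agree with those of $z$. The interpolation problem is to minimize
$$
F(u)=\int_\Omega f(x,\nabla u)\,dx \tag{2.1}
$$
over the admissible $u\in W^{1,1}(\Omega)$ of finite energy. The integrand is locally integrable in $x$ and $C^1$ in its second variable, with gradient $A$.

Let $\Phi$ be a convex function on $[0,\infty)$, positive except at $\Phi(0)=0$, such that
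$$
s^{p_0}\Phi(t)\le\Phi(st)\le s^q\Phi(t)\qquad(s\ge1), \tag{2.2}
$$
where $p_0>1$ and $q\ge2$ is an integer. Put $\Psi(t)=\Phi(t)/t$. We say that $F$ has *growth $\Phi$ at the slope $\xi$* if, for some constant vector $\sigma_0$ and all $x,\zeta$,
$$
(A(x,\xi+\zeta)-\sigma_0)\cdot\zeta\ge K^{-1}\Phi(|\zeta|),\qquad |A(x,\xi+\zeta)-\sigma_0|\le K\Psi(|\zeta|). \tag{2.3}
$$
There are two main examples, both with $1<p<\infty$.

* The energy $\int|\nabla u|^p$ has growth $\Phi(t)=(|\xi|+t)^{p-2}t^2$ at every slope $\xi$, with $p_0,q,K$ depending only on $p$. This is the standard monotonicity inequality for the $p$-Laplacian, see [10].
* The energy $\int(\mathcal B(x)\nabla u\cdot\nabla u)^{p/2}$, with a measurable, bounded, uniformly positive definite matrix $\mathcal B$, has growth $t^p$ at the slope $0$.

We shall often use $\Phi'\le q\Psi$ and
$$
t\Psi(s)\le\delta\Phi(s)+\delta^{1-q}\Phi(t)\qquad(0<\delta\le1). \tag{2.4}
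$$
The latter follows by separating the cases $t\le\delta s$ and $t>\delta s$.

The *weighted TV model* minimizes $\int_\Omega\varrho\,d|Du|$ over admissible $u\in BV(\Omega)$, where $\varrho$ is continuous and $K^{-1}\le\varrho\le K$. The *TV model* is the case $\varrho=1$. For these models and the two examples, minimizers exist by the direct method. Our results apply to every minimizer.

## 3 Recovery bound for the superlinear models

Let $I_0\subset\mathbb Z^d$ index the missing low frequency coefficients. For $E\subset I_0$, let $\partial E$ be the set of lattice edges with exactly one end in $E$. We define the *local size* by
$$
\epsilon=hL,\qquad L=\max\Big\{1,\ \max_{\emptyset\ne E\subset I_0}\frac{\#E}{\#\partial E}\Big\}.
$$
In one dimension the inner maximum is half the longest run of missing coefficients. In general $L\le\ell$ if each point of $I_0$ can reach a known index in at most $\ell\ge1$ steps parallel to an axis. Missing detail coefficients do not enter the definition.

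Dilating $x$ and $u$ by the same factor preserves gradients, so we take $h=1$ in the proofs. In this section $C,c>0$ depend only on $d$, the wavelets, $p_0$, $q$ and $K$. For a function $b$ on $\mathbb Z^d$, put $\nabla_ib(k)=b(k+\mathbf e_i)-b(k)$. Let $b^*(k)$ be the maximum of $|b|$ over $k$ and its $d$ forward neighbors. Applying the definition of $L$ to level sets gives
$$
\sum_k|b(k)|\le L\sum_{k,i}|\nabla_ib(k)|\qquad\text{if } b \text{ vanishes outside } I_0. \tag{3.1}
$$

Let $w=u-z$, $a(k)=\langle w,\tilde\varphi_k\rangle$ and $d_\lambda=\langle w,\tilde\psi_\lambda\rangle$. Put $C_l=l+[0,1)^d$. For a fixed large $r$, let $U_k$ and $U_k^+$ be the unions of the cells $C_l$ with $|l-k|_\infty\le r$ and $|l-k|_\infty\le 3r$, respectively.

**Lemma 3.1** *If $u\in BV(\Omega)$ is admissible, then $w=\sum_k(a(k)\varphi_k+v_k)$. Each $v_k$ is supported inside $U_k$ and has no coefficients outside $I$, and*
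$$
|\nabla a(k)|+\|v_k\|_1+|Dv_k|(\mathbb R^d)\le C|Dw|(U_k).
$$
*If $w\in W^{1,1}$, then also $v_k\in W^{1,1}$ and $\int\Phi(|\nabla v_k|)\le C\int_{U_k}\Phi(|\nabla w|)$.*

**Proof** Let $\vartheta_k$ be the tensor product hat functions, let $x_\lambda=2^{-j}l$, and set $v_k=\sum_\lambda\vartheta_k(x_\lambda)d_\lambda\psi_\lambda$. Denote by $w_j^\sharp(x)$ the mean of $|Dw|$ over $B(x,C2^{-j})$. Poincaré's inequality gives the bound for $\nabla a$, and also
$$
\Big|\nabla\sum_k a(k)\varphi_k\Big|\le Cw_0^\sharp,\qquad |d_\lambda|\le C2^{-j}w_j^\sharp(x)\quad(x\in\operatorname{supp}\psi_\lambda).
$$
Now write
$$
v_k=\vartheta_k\Big(w-\sum_l a(l)\varphi_l\Big)+\sum_\lambda d_\lambda\,(\vartheta_k(x_\lambda)-\vartheta_k)\psi_\lambda .
$$
The functions $(\vartheta_k(x_\lambda)-\vartheta_k)\psi_\lambda$ have uniformly bounded gradients. Hence $|v_k|+|Dv_k|\le|Dw|+C\sum_j2^{-j}w_j^\sharp$ on a bounded neighborhood of $k$, outside which $v_k=0$. The last sum is the convolution of $|Dw|$ with an integrable kernel of compact support. Jensen's inequality and (2.2) finish the proof. ∎

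Now let $u$ minimize an energy with growth $\Phi$ at $\xi$. Define
$$
\gamma=|\nabla w|+|\nabla z-\xi|,\qquad \Phi(g(k))=\int_{U_k^+}\Phi(\gamma),\qquad m(k)=\operatorname*{ess\,sup}_{U_k^+}|\nabla z-\xi|.
$$
Both $g$ and $m$ are bounded. The next lemma eliminates all the detail coefficients.

**Lemma 3.2** *There is $J:\mathbb Z^d\to\mathbb R^d$ such that $|\nabla a|\le Cg$, $|J|\le C\Psi(g)$, and, for every summable $\omega\ge0$,*
$$
c\sum\omega\Phi(g)-\sum\omega\,J\cdot\nabla a\le C\sum|\nabla\omega|\Phi(g)+C\sum\omega\Phi(m), \tag{3.2}
$$
$$
c\sum\omega\Phi(g)+\sum a\,J\cdot\nabla\omega\le C\sum|\nabla\omega|\Phi(g)+C\sum\omega\Phi(m). \tag{3.3}
$$

**Proof** Put $\sigma=A(x,\nabla u)-\sigma_0$. By (2.3) and (2.4),
$$
|\sigma|\le C\Psi(\gamma),\qquad \sigma\cdot\nabla w\ge c\Phi(\gamma)-C\Phi(|\nabla z-\xi|). \tag{3.4}
$$
The Euler–Lagrange equation gives $\int\sigma\cdot\nabla v_k=0$ for all $k$, and $\int\sigma\cdot\nabla\varphi_k=0$ for $k\in I_0$.

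On $C_l$ we have $\nabla\sum_k b(k)\varphi_k=\sum_k(b(k)-b(l))\nabla\varphi_k$. Expanding each difference along a fixed shortest lattice path gives
$$
\int_{C_l}\sigma\cdot\nabla\sum_k b(k)\varphi_k=\sum_kJ_l(k)\cdot\nabla b(k),
$$
where $|J_l(k)|\le C\int_{C_l}|\sigma|$, and $J_l(k)=0$ unless $C_l\subset U_k$. Set $J=\sum_lJ_l$. The bounds for $\nabla a$ and $J$ follow from Jensen's inequality and from $g\Psi(\gamma)\le\Phi(g)+\Phi(\gamma)$.

Put $P(k,l)=J_l(k)\cdot\nabla a(k)+\int_{C_l}\sigma\cdot\nabla v_k$. Then
$$
\sum_kP(k,l)=\int_{C_l}\sigma\cdot\nabla w,\qquad \sum_lP(k,l)=J(k)\cdot\nabla a(k).
$$
Moreover $P(k,l)=0$ unless $C_l\subset U_k$, and $|P(k,l)|\le C\int_{U_k}\Phi(\gamma)$ by Lemma 3.1 and (2.4). This integral is at most $\Phi(g(k'))$ for every $k'$ on a shortest path from $k$ to $l$. Therefore
$$
\Big|\sum_l\omega(l)\int_{C_l}\sigma\cdot\nabla w-\sum\omega\,J\cdot\nabla a\Big|\le C\sum|\nabla\omega|\Phi(g).
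$$
Expanding $\omega(k)-\omega(l)$ along paths also gives
$$
\sum\omega\Phi(g)\le C\sum_l\omega(l)\int_{C_l}\Phi(\gamma)+C\sum|\nabla\omega|\Phi(g).
$$
With (3.4), these prove (3.2).

Finally $\omega a$ vanishes outside $I_0$, so $\sum J\cdot\nabla(\omega a)=0$. The product rule $\nabla_i(\omega a)=\omega\nabla_ia+a\nabla_i\omega+\nabla_ia\nabla_i\omega$ turns (3.2) into (3.3). ∎

**Lemma 3.3** *Let $\mu(k)=e^{-\delta|k-k_0|/L}$, where $\delta>0$ is a sufficiently small constant. Then*
$$
\sum\mu\,\big(\Phi(g)+\Phi(|a|/L)\big)\le C\sum\mu\,\Phi(m).
$$

**Proof** We apply (3.1) to $b=\mu\Phi(t|a|/L)$, where $0<\delta\le t\le1$. By (2.4),
$$
L|\nabla b|\le C\delta b^*+Ct\mu g\Psi(ta^*/L)\le Ctb^*+Ct\mu\Phi(g).
$$
Fixing $t$ small, we obtain
$$
\sum\mu\Phi(|a|/L)\le C\sum\mu\Phi(g), \tag{3.5}
$$
with $C$ independent of $\delta$. This argument uses only $|\nabla a|\le Cg$, and it also applies to $\Phi(t)=t$.

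Now take $\omega=\mu$ in (3.3). Since $|\nabla\mu|\le C\delta\mu/L$, the two terms containing $\nabla\mu$ are bounded by $C\delta\sum\mu(\Phi(g)+\Phi(|a|/L))$. By (3.5), they can be absorbed. ∎

This controls the error on average at the scale $L$. To descend to a single cell without loss, we shall halve the scale repeatedly, while raising an approximate upper bound $S$ for $|a|$ by summable amounts.

Let $Q_R=\{k\in\mathbb Z^d:|k|_\infty\le R\}$. Given $R$ and $S$, we *normalize* by replacing $a,g,m,J,\Phi(t)$ with
$$
a/S,\qquad Rg/S,\qquad Rm/S,\qquad J/\Psi(S/R),\qquad \Phi(tS/R)/\Phi(S/R).
$$
Then $\Phi(1)=1$, and (2.2) is unchanged. Write $\bar\nabla=R\nabla$ and $\langle b\rangle=R^{-d}\sum b$. Lemma 3.2 remains true with $\bar\nabla$ in place of $\nabla$ in the bound for $a$ and on the left sides of (3.2) and (3.3). The right sides still contain $\nabla\omega$.

We fix the constants
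$$
B=d(4q+1),\qquad n=2B+2,\qquad B'=6n+2,\qquad \alpha=1/(6q).
$$
We call $(R,S)$ *$N$-small* if, after normalization,
$$
m\le1\ \text{on }Q_R,\qquad \langle1_{Q_R}\Phi(g)\rangle\le N,\qquad \langle1_{Q_R}1_{|a|>1}\Phi(|a|)\rangle\le N^{-B}.
$$

**Lemma 3.4** *There is a constant $N_0$ with the following property. Let $N\ge N_0$ be an integer, let $R\ge2^{B'N}$, and put $\tau=N^{-1-\alpha}$. If $(R,S)$ is $N$-small, then $(R/2,\,S(1+(n+1)\tau))$ is $N'$-small for $N'=N-1,N,N+1$.*

**Proof** We work in the normalization of $(R,S)$. The new normalization changes the relevant sums by bounded factors, so it suffices to prove
$$
\langle1_{Q_{R/2}}\Phi(g)\rangle\le C,\qquad \langle1_{Q_{R/2}}1_{|a|>1+(n+1)\tau}\Phi(|a|)\rangle\le CN^{-B-1}. \tag{3.6}
$$
We call a term *negligible* if it decays faster than every power of $N$, uniformly in the data. Note that $\langle1_{Q_R}\Phi(|a|)\rangle\le C$ and $\langle1_{Q_R}|a|\Psi(g)\rangle\le CN$.

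Choose concentric cubes $Q_R\supset Q^0\supset\dots\supset Q^n=Q_{R/2}$ with margins at least $cR$. For a consecutive pair $Q\supset Q'$, let $0\le\eta\le1$ equal $1$ on $Q'$, vanish within $cR$ of the boundary of $Q$ and outside $Q$, and satisfy $|\bar\nabla\eta|\le C$. Then $|\bar\nabla\eta^q|\le C\eta^{q-1}+C/R$. The first bound in (3.6) follows from (3.3) with $\omega=\eta^q$, using (2.4) with $\delta$ a small multiple of $\eta$.

For the second bound, put
$$
H_s=g\,1_{a^*>s},\qquad \Phi_T(t)=t\,\Psi(\min(t,T)).
$$
Steps 1–3 will show that, for $1\le s\le2$ and $1\le T\le8^{-N}\sqrt R$,
$$
\langle1_{Q'}\Phi_T(H_{s+\tau})\rangle\le CN^{-1/2}\langle1_Q\Phi_{8^NT}(H_s)\rangle+CN^{-B}. \tag{3.7}
$$
We write $T_i=2^{iN}T$ for $i=1,2,3$. In particular $T_2^2/R\le4^{-N}$.

*Step 1: an averaged Lipschitz truncation.* Let $H=1_QH_s$, and let $\mathcal M(x)$ be the largest mean of $H$ over lattice cubes containing $x$. At neighboring points the values of $\mathcal M$ differ by a factor of at most $2^d$. We integrate the weak type inequality $\#\{\mathcal M>t\}\le Ct^{-1}\sum H1_{H>t/2}$ against $\Phi'(t)\,dt$. Since $p_0>1$, this gives
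$$
\langle\Phi(\min(\mathcal M,T_3))\rangle\le C\langle\Phi_{T_3}(H)\rangle,\qquad \langle\Phi(\mathcal M)\rangle\le CN. \tag{3.8}
$$

The function $v=(|a|-s)_+$ satisfies $|\bar\nabla v|\le CH$ on $Q$. With $\beta=1/(2d)$, we claim that
$$
|v(x)-v(y)|\le C\frac{|x-y|}R\,\mathcal M(y)^\beta\mathcal M(x)^{1-\beta}\qquad(x,y\in Q,\ \mathcal M(y)\le\mathcal M(x)). \tag{3.9}
$$
Indeed, take a cube in $Q$ of side comparable to $|x-y|$ that contains both points. Shrink it to $x$, and also to $y$, by successive halvings. On the $j$-th cube of either chain, the mean of $H$ is at most
$$
\min\{\mathcal M(x),C2^{jd}\mathcal M(y)\}\le C2^{j/2}\mathcal M(y)^\beta\mathcal M(x)^{1-\beta}.
$$
Summing the Poincaré inequalities along the two chains proves (3.9).

Define the even function
$$
\chi(t)=\int_0^{|t|}\big(\min\{2(t'-s)/\tau,\ 1,\ s+2-t'\}\big)_+\,dt'.
$$
It vanishes for $|t|\le s$ and equals its maximum $\chi_\infty\le2$ for $|t|\ge s+2$. Also $0\le t\chi'(t)\le4$, the derivative $\chi'$ is $(2/\tau)$-Lipschitz, and $\chi(a)$ is a $1$-Lipschitz function of $v$.

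For each of the $N$ thresholds $t=2T_1,4T_1,\dots,T_2$, let $\mathcal G_t=\{y\in Q:\mathcal M(y)\le2^dt\}$ and
$$
W_t(x)=\min\Big\{\chi_\infty,\ \min_{y\in\mathcal G_t}\big(\chi(a(y))+C_1t|x-y|/R\big)\Big\}.
$$
By (3.9), a large constant $C_1\ge1$ ensures that $W_t=\chi(a)$ on $\mathcal G_t$. Everywhere $0\le W_t\le2$ and $|\bar\nabla W_t|\le Ct$. Let $W$ be the average of the $W_t$. Let $\theta(x)$ be the fraction of the thresholds with $t\ge\mathcal M(x)$, so that $|\nabla\theta|\le C/N$.

Take $x$ in the support of $\eta$. If $t\ge\mathcal M(x)$, then $x$ and its neighbors belong to $\mathcal G_t$, and $\bar\nabla W_t(x)=\bar\nabla\chi(a)(x)$.

Suppose instead that $t<\mathcal M(x)$ and $\bar\nabla W_t(x)\ne0$. Then $W_t<\chi_\infty$ at $x$ or at a neighbor. So there is $y\in\mathcal G_t$ with $v(y)<2$ and $|x-y|\le3R/t$. Applying (3.9), with the points in the appropriate order, gives $t|a(x)|\le Ct^\beta\mathcal M(x)^{1-\beta}$.

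The sum of these bounds over $t$ is at most $C\min(T_2,\mathcal M)^\beta\mathcal M^{1-\beta}$. Thus, on the support of $\eta$,
$$
\bar\nabla W=\theta\bar\nabla\chi(a)+e,\qquad |a||e|\le CZ/N,\qquad Z=\min(\mathcal M,T_3)+2^{-\beta N}\mathcal M. \tag{3.10}
$$
By (3.8), $\langle\Phi(Z)\rangle\le C\langle\Phi_{T_3}(H)\rangle$ up to a negligible term.

*Step 2: the test weights.* Let $\kappa=N^{1+2\alpha}$ and
$$
G(t)=\kappa^{-1}\log\big(1+e^{\kappa(t-\tau/2)}\big).
$$
Then $0<G'\le\min(1,\kappa G)$ and $0<G''\le\kappa$. Also $G(t)\ge t-\tau/2$, and $G'\ge\frac12$ on $[\tau/2,\infty)$. Since $\kappa\tau=N^\alpha$, the value $G(0)$ is negligible. Define the bounded nonnegative weights
$$
\omega_1=\eta^qG(W),\qquad \omega_2=\eta^qG'(W)\,\theta\,a\chi'(a).
$$
If $x\in Q$, $|a(x)|\le1$ and $\mathcal M(x)\le T_1$, then $W(x)=\omega_2(x)=0$. By (3.8), $\langle1_{\mathcal M>T_1}\rangle$ is negligible. Consequently
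$$
\langle1_QG(W)(1+\Phi(|a|))\rangle+\langle\omega_2\rangle\le CN^{-B}. \tag{3.11}
$$

At a point of $Q$ where $\theta>0$, either $a^*\le s$ or $g=H\le T_2$. In both cases $\bar\nabla\chi(a)=\chi'(a)\bar\nabla a+O(\tau^{-1}T_2^2/R)$. Taylor's formula and (3.10) now give
$$
\bar\nabla\omega_1=\eta^qG'(W)\big(\theta\chi'(a)\bar\nabla a+e\big)+O(\eta^{q-1}G(W))+O(\kappa4^{-N}1_Q).
$$
Also $|\nabla\omega_1|\le CT_2/R$. Inserting $\omega_1$ into (3.3) and using (3.11), we find
$$
c\langle\omega_1\Phi(g)\rangle+\langle\omega_2J\cdot\bar\nabla a\rangle\le \frac CN\langle\eta^qG'(W)Z\Psi(g)\rangle+C\langle\eta^{q-1}G(W)|a|\Psi(g)\rangle+CN^{-B}.
$$
By (2.4) with $\delta=N^{-3\alpha}$, the first term on the right is at most
$$
CN^{-\alpha}\langle\omega_1\Phi(g)\rangle+CN^{-1/2}\langle\Phi(Z)\rangle.
$$
By (2.4) with $\delta$ a small multiple of $\eta$, and (3.11), the second is at most $\frac c4\langle\omega_1\Phi(g)\rangle+CN^{-B}$.

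We bound the second term on the left from below by (3.2). If $\nabla\omega_2(x)\ne0$, then $\omega_2$ is nonzero at $x$ or at a forward neighbor. Hence $a^*(x)>s$ and $g(x)=H(x)\le\mathcal M(x)\le2^dT_2\le T_3$. At such a point the increments of $\eta^q$, $G'(W)$ and $a\chi'(a)$ are negligible, while that of $\theta$ is $O(1/N)$. Therefore
$$
\langle|\nabla\omega_2|\Phi(g)\rangle\le CN^{-1}\langle\Phi_{T_3}(H)\rangle.
$$
For large $N$, these estimates combine to give
$$
\langle(\omega_1+\omega_2)\Phi(g)\rangle\le CN^{-1/2}\langle\Phi_{T_3}(H)\rangle+CN^{-B}. \tag{3.12}
$$

*Step 3: proof of (3.7).* Let $x\in Q'$ with $a^*(x)>s+\tau$, so that $g(x)=H(x)$.

Suppose that $\mathcal M(x)\le T_1$. Then $\theta=1$, $W=\chi(a)$ and $|\nabla a|\le\tau/4$ at $x$. Thus $|a|>s+3\tau/4$ and $W\ge\tau/2$. If $|a|\le s+1$, then $\omega_2\ge\frac12$. Otherwise $\omega_1\ge1-3\tau/4\ge\frac12$. So these points are controlled by (3.12).

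If $\mathcal M(x)>T_1$, then
$$
\Phi_T(g)\le\frac{\Psi(T)}{\Psi(T_1)}\Phi(\mathcal M)\le2^{-(p_0-1)N}\Phi(\mathcal M).
$$
By (3.8), these points contribute a negligible amount. This proves (3.7).

*Step 4: the gain.* Apply (3.7) to the $n$ pairs of cubes, with levels $1+i\tau$ and thresholds $2^N8^{(n-1-i)N}$, $0\le i<n$. The choice of $B'$ permits these thresholds. For $s=1+n\tau$ and $T=2^N$ we obtain
$$
\langle1_{Q_{R/2}}\Phi_T(H_s)\rangle\le CN^{1-n/2}+CN^{-B}\le CN^{-B}.
$$
Put $v=(|a|-s)_+$ and $V_T=\Phi_T(v)$. Then $|\bar\nabla V_T|\le C(\Phi_T(H_s)+V_T^*)$ and $\langle1_{Q_{R/2}}V_T^*\rangle\le CN^{-B}$. The same statements hold for $V_\infty=\Phi(v)$, with $\Phi$ in place of $\Phi_T$. The discrete Sobolev inequality on a cube, $\langle V^{1+1/d}\rangle^{d/(d+1)}\le C\langle V+|\bar\nabla V|\rangle$, gives
$$
\langle1_{Q_{R/2}}V_T^{1+1/d}\rangle\le CN^{-B-B/d},\qquad \langle1_{Q_{R/2}}V_\infty^{1+1/d}\rangle\le CN^2.
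$$
Where $\tau<v\le T$, we have $V_T\ge\tau^q$, and so
$$
\Phi(|a|)\le C\tau^{-q}V_T\le C\tau^{-2q}V_T^{1+1/d}\le CN^{4q}V_T^{1+1/d}.
$$
Where $v>T$, we have $\Phi(|a|)\le C2^{-N/d}V_\infty^{1+1/d}$. Since $B/d=4q+1$, this proves (3.6). ∎

We can now prove the main result.

**Theorem 3.5** *Let $z$ be Lipschitz, let $F$ have growth $\Phi$ at the slope $\xi$, and let $u$ be a minimizer of (2.1). For every $x_0\in\mathbb R^d$,*
$$
\frac1{|B(x_0,h)|}\int_{B(x_0,h)}|u-z|\le C\epsilon\,\operatorname*{ess\,sup}_x\,e^{-c|x-x_0|/\epsilon}|\nabla z(x)-\xi|. \tag{3.13}
$$
*The constants depend only on $d$, the wavelets, $p_0$, $q$ and $K$. The same bound holds for the coefficient error $|\langle u-z,\tilde\varphi_k\rangle|$, with $x_0=hk$. If the missing detail coefficients all have levels $j<j_*$, it also holds for $|u(x_0)-z(x_0)|$, with $C$ depending in addition on $j_*$.*

**Proof** Let $M$ be any number greater than the supremum in (3.13), where $c=\delta/(2q)$ and $\delta$ is as in Lemma 3.3. Let $k_0$ be a lattice point within a bounded distance of $x_0$, and translate it to the origin. Then $m(k)\le CMe^{c|k|/L}$. Lemma 3.3 and (2.2) give
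$$
L^{-d}\sum_{Q_L}\big(\Phi(g)+\Phi(|a|/L)\big)\le C\Phi(M),\qquad m\le CM\ \text{on }Q_L.
$$
We claim that
$$
|a(0)|+g(0)\le CLM. \tag{3.14}
$$
This is immediate if $L<2^{B'N_0}$. Otherwise $(L,S_0)$ is $N_0$-small for $S_0=C_2LM$, with a large constant $C_2$. As long as $R_j=2^{-j}L\ge2^{B'N_0}$, put
$$
N_j=\min\{N_0+j,\ \lfloor(\log_2R_j)/B'\rfloor\},\qquad S_{j+1}=S_j\big(1+(n+1)N_j^{-1-\alpha}\big).
$$
By Lemma 3.4, each $(R_j,S_j)$ is $N_j$-small. The sequence $N_j$ takes each value at most $B'+1$ times. Hence $\sum_jN_j^{-1-\alpha}\le C$, and $S_j\le CS_0$.

At the last index, $R_j$ is bounded and $N_j=N_0$. The terms at the origin in the definition of smallness then give (3.14).

By Lemma 3.1, the integral of $|w|$ over a ball of bounded radius about $x_0$ is at most a constant times the sum of $|a(k)|+g(k)$ over boundedly many nearby $k$. This proves (3.13). If only the levels $j<j_*$ occur in $w$, then $|w(x_0)|\le C2^{j_*d}\int_{B(x_0,C)}|w|$, which proves the last assertion. ∎

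**Corollary 3.6** *Let $1<p<\infty$. For the energy $\int|\nabla u|^p$, the errors in Theorem 3.5 are at most*
$$
C\epsilon^2\|D^2z\|_\infty
$$
*whenever $\nabla z$ is also Lipschitz. For the energy $\int(\mathcal B(x)\nabla u\cdot\nabla u)^{p/2}$ of Section 2, they are at most $C\epsilon\|\nabla z\|_\infty$.*

**Proof** Take $\xi=\nabla z(x_0)$ in the first case and $\xi=0$ in the second. ∎

For instance, suppose that the entries of an $\ell^d$ array of low frequency coefficients are lost independently, with any fixed probability less than one. With probability at least $1-1/\ell$, all runs along the first axis have length $O(\log\ell)$. The first bound is then $O(h^2\log^2\ell)$, whichever detail coefficients are lost.

## 4 Recovery bound for the TV model

Lemma 3.4 used $p_0>1$ in (3.8) and in Step 3. At linear growth, the localization of energy survives and gives a bound in the mean.

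**Theorem 4.1** *Let $z$ be Lipschitz and let $u$ minimize the weighted TV model. For every $x_0$,*
$$
\frac1{|B(x_0,\epsilon)|}\int_{B(x_0,\epsilon)}|u-z|\le C\epsilon\,\operatorname*{ess\,sup}_x\,e^{-c|x-x_0|/\epsilon}|\nabla z(x)|, \tag{4.1}
$$
*where the constants depend only on $d$, the wavelets and $K$.*

**Proof** Put $g(k)=|Dw|(U_k)$. Take $\mu$ as in Lemma 3.3, with $k_0$ a lattice point nearest to $x_0$, and let $\bar\mu=\mu(l)$ on $C_l$. Define
$$
w_\mu=\sum_k\mu(k)(a(k)\varphi_k+v_k).
$$
On $C_l$ we have
$$
Dw_\mu-\bar\mu Dw=\sum_k(\mu(k)-\mu(l))\,D(a(k)\varphi_k+v_k).
$$
By Lemma 3.1, and (3.5) with $\Phi(t)=t$, the total mass of this measure is at most
$$
C\delta L^{-1}\sum\mu(|a|+g)\le C\delta\int\bar\mu\,d|Dw|.
$$
The function $u-w_\mu$ is admissible, and
$$
D(u-w_\mu)=(1-\bar\mu)Du+\bar\mu\nabla z-(Dw_\mu-\bar\mu Dw).
$$
Since $0\le\bar\mu\le1$, minimality gives
$$
\int_\Omega\varrho\bar\mu\,d|Du|\le\int_\Omega\varrho\bar\mu|\nabla z|+C\delta\int\bar\mu\,d|Dw|.
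$$
For small $\delta$, it follows that $\int\bar\mu\,d|Dw|\le C\int\bar\mu|\nabla z|$. Finally,
$$
\int_{B(x_0,L)}|w|\le C\sum\mu(|a|+g)\le CL\int\bar\mu|\nabla z|,
$$
which gives (4.1) with $c=\delta/2$. ∎

TV does reach the second order on an isolated hole, if the hole is measured by its diameter. Let $\Omega_I$ be the closure of the union of the smallest coordinate boxes containing the supports of the missing synthesis functions.

**Theorem 4.2** *Let $d\ge2$, let $z$ and $\nabla z$ be Lipschitz, and let $u$ minimize the TV model. If $O\subset\Omega$ is open, has diameter $\rho$, and $\partial O\cap\Omega_I=\emptyset$, then*
$$
\frac1{|O|}\int_O|u-z|\le\rho^2\|D^2z\|_\infty .
$$

**Proof** The function $w1_O$ has compact support in $O$, and $u-w1_O$ is admissible. Hence $|Du|(O)\le\int_O|\nabla z|$. Also $Du(O)=|O|\xi$, where $\xi$ is the mean of $\nabla z$ on $O$. Choose a unit vector $\nu\perp\xi$. The inequalities of Minkowski and Cauchy–Schwarz give
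$$
|\nu\cdot Du|(O)^2+|O|^2|\xi|^2\le|Du|(O)^2\le|O|^2|\xi|^2+|O|\int_O|\nabla z-\xi|^2.
$$
Thus $|\nu\cdot Dw|(O)\le2|O|\rho\|D^2z\|_\infty$. Integration along lines parallel to $\nu$ gives $\int_O|w|\le\frac\rho2|\nu\cdot Dw|(O)$, which completes the proof. ∎

## 5 Two Examples

The first example shows that the orders in Corollary 3.6 for $\int|\nabla u|^p$, and in Theorem 4.1, cannot be raised.

**Theorem 5.1** *Let $d\ge2$. There are a fixed $z\in C_c^\infty$ and missing sets of arbitrarily small local size $\epsilon$ with the following property. Every minimizer of $\int|\nabla u|^p$, $1<p<\infty$, has mean error at least $c_p\epsilon^2$ on some ball of radius $\epsilon$. Every TV minimizer has mean error at least $c\epsilon$ on some such ball.*

**Proof** Let $z=|x|$ for $\frac14\le|x|\le2$, and let $h\le\rho$ be small. Remove every coefficient whose analysis function has support meeting the shell $\big||x|-1\big|\le\rho$. Then $\epsilon\le C\rho$, and every admissible error $w$ is supported in a shell of width $C\rho$. Since $\operatorname{div}(x/|x|)=(d-1)/|x|$, convexity and integration by parts give
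$$
F(u)-F(z)\ge-C\int|w|.
$$
Let $w_0=\big(\rho-\big||x|-1\big|\big)_+$. Then $z+tw_0$ is admissible for every $t$.

For TV and $t=\frac12$, the competitor is still radially increasing on the shell. So
$$
F(z+\tfrac12w_0)-F(z)=-\tfrac{d-1}2\int\frac{w_0}{|x|}\le-c\rho^2.
$$
For $p>1$ and $0<t\le\frac12$, Taylor's formula gives $F(z+tw_0)-F(z)\le-ct\rho^2+Ct^2\rho$. This is at most $-c'\rho^3$ when $t$ is a small multiple of $\rho$.

Thus $\int|w|\ge c\rho^2$ for TV, and $\int|w|\ge c\rho^3$ for $p>1$. Averaging over the balls of radius $\epsilon$ with centers in a shell of width $C\rho$ finishes the proof. ∎

The second example shows that the ball of radius $\epsilon$ in (4.1) cannot be replaced by one of radius $h$. A known coefficient of a sign-changing function can force the interpolant to be larger on one side of a cheap edge than on the other. Nested edges multiply this effect.

**Theorem 5.2** *Let $d=2$ and let the wavelets be orthonormal. There are constants $c,c_0>0$ such that, for arbitrarily large $L$, one can find a missing set of local size $\epsilon=hL$, a nonconstant Lipschitz image $z$, and a continuous weight $c_0\le\varrho\le1$ for which every minimizer of the weighted TV model satisfies*
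$$
\frac1{|B(0,h)|}\int_{B(0,h)}|u-z|\ge cL^c\,\epsilon\|\nabla z\|_\infty .
$$

With the same weights and any fixed $p>1$, Corollary 3.6 bounds the error of the model $\int\varrho|\nabla u|^p$ by $C_p\,\epsilon\|\nabla z\|_\infty$.

**Proof** Take $h=1$ and write $\varphi(x)=\phi(x_1)\phi(x_2)$. The function $\phi$ is negative somewhere. Otherwise orthogonality and $\sum_k\phi(\cdot-k)=1$ would force $\phi$ to take only the values $0$ and $1$, contradicting continuity. Choose an interval $\Delta$ with $\int_\Delta\phi=-\gamma<0$, and put $\theta=1+1/\gamma$. Choose an integer $M$ such that $\bar\Delta\subset(-M,M)$ and all generators are supported in $(-M,M)^2$. Fix an integer $\Lambda\ge\max(8,2\theta)$.

For a large integer $n$ and $0\le j\le n$, let $\rho_j=8M\Lambda^{n-j}$ and $S_j=[-\rho_j,\rho_j]^2$. Put $E_0=S_0$. For $j\ge1$, let
$$
\mathcal K_j=\{(4Mi,\rho_j+M):i\in\mathbb Z,\ |4Mi|\le\rho_j/2\},\qquad E_j=S_j\cup\bigcup_{k\in\mathcal K_j}\big(k+\Delta\times[-M,M]\big).
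$$
Thus $E_j$ is a square with a row of teeth. Let $A_j=E_j\setminus E_{j+1}$ for $j<n$, and $A_n=E_n$. For $k\in\mathcal K_j$, the support of $\varphi_k$ meets only $A_{j-1}$ and $A_j$, and
$$
\int_{A_j}\varphi_k=-\gamma,\qquad \int_{A_{j-1}}\varphi_k=1+\gamma. \tag{5.1}
$$

Let $z=0$ on $2S_1$ and $z=1$ outside $3S_1$, with $|\nabla z|\le C/\rho_1$. Remove all coefficients whose basis functions have support meeting $3S_1$, except those of $\varphi_k$ with $k\in\bigcup_j\mathcal K_j$. Then $L$ is comparable to $\rho_1$, and $\epsilon\|\nabla z\|_\infty\le C$. We take $\Omega$ to be the interior of $S_0$. By (5.1), the function $u^*=\theta^j$ on $A_j$, extended by $1$, is admissible. At the origin its error is $\theta^n\ge cL^{\log\theta/\log\Lambda}$.

Let $\Gamma=\bigcup_{j\ge1}\partial E_j$. We first show that, for a small $c_0$ independent of $n$, the function $u^*$ is the only admissible minimizer of
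$$
F_0(u)=|Du|(\Omega\setminus\Gamma)+c_0|Du|(\Gamma).
$$
For admissible $u$, put $v=u-u^*$. Let $t_j$ be the mean of $v$ on $A_j$, and let $e_j$ be its variation in the interior of $A_j$. With the trace taken from inside $A_j$, we have
$$
\int_{\partial A_j}|v-t_j|\,d\mathcal H^1+\int_{A_j\cap\{\operatorname{dist}(\cdot,\partial A_j)\le3M\}}|v-t_j|\,dx\le Ce_j, \tag{5.2}
$$
where $C$ is independent of $j$ and $n$. To see this, press each tooth into its square by a translate of one fixed bi-Lipschitz map, supported near that tooth. This maps $A_j$, with uniform constants, onto a square or a square annulus of fixed shape. There the first term is bounded by the scale invariant trace–Poincaré inequality. The second is bounded by integrating inward from the boundary.

Since $v$ vanishes near $\partial S_0$, (5.2) gives $\rho_0|t_0|\le Ce_0$. For $j\ge1$ we have $\langle v,\varphi_k\rangle=0$ at the at least $c\rho_j$ points of $\mathcal K_j$, and these $\varphi_k$ have disjoint supports. By (5.1) and (5.2),
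$$
\rho_j|t_j-\theta t_{j-1}|\le C(e_{j-1}+e_j).
$$
As $\theta\rho_j\le\rho_{j-1}/2$, summation gives $\sum\rho_j|t_j|\le C\sum e_j$. Using (5.2) again, we obtain $|Dv|(\Gamma)\le C_3\sum e_j$ with $C_3\ge1$. For $c_0=1/(2C_3)$,
$$
F_0(u)\ge F_0(u^*)+\tfrac12\sum e_j .
$$
If all the $e_j$ vanish, then so do all the $t_j$. This proves uniqueness.

Finally, let $\varrho_i=\min\{1,c_0+i\operatorname{dist}(\cdot,\Gamma)\}$, and let $u_i$ be any minimizer for this weight. Its energy is at most $F_0(u^*)$, so the sequence is bounded in $BV$. Every $L^1$ limit point $u$ is admissible. By lower semicontinuity, $\int\varrho_l\,d|Du|\le F_0(u^*)$ for each $l$. Letting $l\to\infty$ gives $F_0(u)\le F_0(u^*)$, and so $u=u^*$. Hence, for large $i$, every minimizer has mean error at least $\theta^n/2$ on $B(0,1)$. ∎

**Conclusion and future work:** For the superlinear energies (2.3), the error on each cell is governed by the local size of the low frequency gaps and by the nearby gradient of the image, whatever detail coefficients are lost. For the $W^{1,p}$ models and $C^{1,1}$ images it is of second order. At linear growth the order drops to one, and with a weight the bound can fail on individual cells.

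We have not decided whether the first order bound holds on individual cells for unweighted TV in dimension at least two. The estimates also assume a Lipschitz image, so they do not describe the recovery of exact jumps.
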